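# Optimal Stochastic Reconstruction from Biased and Unmatched Image Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of iterative image reconstruction is often dominated by products with the forward operator. The ImaSk algorithm of Perelli, Schönlieb and Ehrhardt replaces them by products at random resolutions. Its convergence theorem requires a finite family of linear sketches with exact mean and matched adjoints, and its rate is not accelerated. We introduce an algorithm, RouSk, that needs only an error bound for each sketch and an occasional exact product. The sketches may be biased, nonlinear, unmatched and different at every call. We prove accelerated linear convergence to the exact solution. The cost is an explicit functional of the cost–accuracy curve of a single product. For weak regularization it is optimal among linear-span methods, up to a universal constant, for every such curve. Consequences include an accelerated rate for arbitrary distributions of image subspaces and a provable saving in computed tomography (CT). A restarted variant covers regularizers that are not strongly convex.

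## 1. Introduction

Many imaging methods recover an image from data $b$ by solving

$$\min_x\ \Psi(x):=\tfrac12\|Kx-b\|^2+R(x), \tag{1}$$

where $K$ is linear and $R$ is proper, convex and lower semicontinuous. If $R$ is $\mu$-strongly convex, the primal-dual hybrid gradient method (PDHG) [7] reduces the error by a constant factor using $O(1+\|K\|/\sqrt\mu)$ products with $K$ and $K^*$. All costs in this introduction refer to such a reduction.

ImaSk [20] works with cheaper operators $K_i=KS_i$, drawn with probabilities $\pi_i$ such that $\mathbb E S_i=I$. Set $\pi=\min_i\pi_i$ and $\bar K^2=\max\{\|\mathbb E K_i^*K_i\|,\|\mathbb E K_iK_i^*\|\}$. The guarantee in [20, Theorems 2.1 and 3.4] amounts to order $1/\pi+\bar K^2/\mu$ iterations. Accelerated variance reduction [1, 5, 6] improves this to

$$O\big(1/\pi+\bar K/\sqrt{\pi\mu}\big), \tag{2}$$

which is optimal for uniformly weighted finite sums under mean-square smoothness [10].

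These results rely on exact unbiasedness. A practical coarse projector need not have this property, and the implementation in [20, §4.1] satisfies it only approximately. Backprojectors are also often not the adjoints of the projectors, which shifts the limit of PDHG [16]. Classical iterative refinement [13] tolerates unstructured errors, but requires them to be small relative to the inverse condition number. For (1), this means an operator error of order $\sqrt\mu$ in every product.

Multilevel methods for nonsmooth imaging problems are developed in [9, 15]; the former leaves the analysis of the computational saving to future work. The sliding method of Kovalev and Borodich [14, Corollary 1] separates the costs of $r$ fixed monotone operators. It applies to a hierarchy of matched linear models, with an overhead of $6^r$. General random subspaces are treated by SEGA [12], without acceleration. Acceleration with a nonseparable regularizer is obtained in [11] for coordinate sketches.

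### 1.1. Contribution

We improve the convergence theorem of [20] in four ways.

1. An error bound replaces unbiasedness, linearity and matching of adjoints. The rate is accelerated, and most products may have errors comparable to $\|K\|$ (Theorem 2.1).
2. We determine the optimal cost for every cost–accuracy curve when $\mu$ is small (Theorem 2.2). The bound (2) follows from one particular curve.
3. We allow any distribution of image subspaces with invertible mean projection, including continuous and noncommuting families (Theorem 2.3). The gain over (2) can be polynomial in $1/\pi$.
4. We weaken strong convexity to quadratic growth, and obtain an $O(1/N^2)$ rate without either assumption (Theorem 5.1).

The algorithm builds on randomized debiasing [22], previously used in optimization in [4], on nested reference points [23], and on attraction towards reference points [1, 2]. To our knowledge, their combination for inconsistent products and the resulting cost formula are new. Throughout, $C$ denotes a universal constant that may change between occurrences.

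## 2. RouSk Algorithm

### 2.1. The Basic Idea

A **sketch of accuracy $\eta$** is any routine that takes $(x,y)$ and returns $(\phi,\psi)$ such that, conditionally on everything before the call,

$$\mathbb E\|\psi-Kx\|^2\le\eta^2\|x\|^2,\qquad \mathbb E\|\phi-K^*y\|^2\le\eta^2\|y\|^2. \tag{3}$$

The errors may be chosen by an adversary who knows the past, but not the future coin tosses of the algorithm.

We use levels $1,\dots,r$ with accuracies $\eta_1,\dots,\eta_r$, where $\eta_r=0$. Let $\eta_0>0$ be an upper bound for $\|K\|$. Each iteration starts at level 1. After a level has answered, a coin decides whether to consult the next one. Since the answer is fixed before the toss, reweighting removes its bias in expectation. Each inexact level acts only on the difference between the iterate and a stored point, so its error vanishes as the iteration converges.

### 2.2. The Algorithm

Write $z=(\sqrt\mu\,x,y)$ and

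$$h(z)=R(x)+\tfrac12\|y\|^2+\langle b,y\rangle,\qquad Bz=(\mu^{-1/2}K^*y,\,-Kx).$$

Let $\tilde B_j(z)=(\mu^{-1/2}\phi,-\psi)$ denote the answer of level $j$. The proximal map of $h$ consists of one proximal step for $R$ and an explicit update of $y$.

Level $j$ is reached with probability $p_j$, where

$$p_1=1,\qquad 0<p_{j+1}\le\tfrac23p_j\quad(1\le j<r). \tag{4}$$

Put $p_0=1$ and $p_{r+1}=0$, and define

$$\Lambda^2=\sum_{j=1}^r\frac{\eta_{j-1}^2}{p_j^2},\qquad \Theta=\frac{\Lambda}{\sqrt\mu},\qquad \gamma_0=15\Theta,\qquad \gamma_j=\frac{12\eta_{j-1}^2}{\mu p_j\Theta}\ \ (j\ge1),\qquad \gamma=\sum_{j=0}^r\gamma_j .$$

**Algorithm 2.1 (RouSk).** Given $z^{\rm in}$, by default $0$, set $w_0=\dots=w_r=z^{\rm in}$ and $g_1=\dots=g_r=Bz^{\rm in}$. Fix $w_{r+1}=g_{r+1}=0$. For $k=0,1,\dots$:

1. Compute $z^k=\operatorname{prox}_{h/\gamma}\big(\gamma^{-1}(\sum_{j=0}^r\gamma_jw_j-g_1)\big)$ and set $q_0=g_1$.
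2. For $j=1,2,\dots$, compute $q_j=g_{j+1}+\tilde B_j(z^k-w_{j+1})$. Then toss a fresh coin and continue with probability $p_{j+1}/p_j$. Let $J$ be the last level used.
3. Set $\zeta=\sum_{j=1}^J(q_j-q_{j-1})/p_j$ and $w_0\leftarrow z^k-\zeta/\gamma_0$.
4. Set $(w_j,g_j)\leftarrow(z^k,q_J)$ for $1\le j\le J$.

An iteration uses one proximal step and, on average, at most three calls.

**Theorem 2.1.** *Let $R$ be $\mu$-strongly convex, let $x^*$ solve (1), and assume (3) and (4). Started at zero, Algorithm 2.1 satisfies*

$$\mathbb E\|x^k-x^*\|^2\le11\,\theta^k\Big(\|x^*\|^2+\frac{\|Kx^*-b\|^2}{\mu}\Big),\qquad \theta=1-\frac1{14\Lambda/\sqrt\mu+2/p_r}.$$

Suppose now that accuracy $\eta$ is available at expected cost $c(\eta)>0$, where $c$ is nonincreasing. For a given $L\ge\|K\|$, define

$$W=\Bigg(\sum_{j\ge1:\ 2^{-j}L\ge\sqrt\mu}\big(2^{-j}L\,c(2^{-j}L)\big)^{2/3}\Bigg)^{3/2}. \tag{5}$$

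A *linear-span method* takes its queries and its output from the spans of $b$ and the earlier answers, in the respective spaces. It may choose accuracies and coefficients adaptively and at random. For ridge regularization, RouSk is such a method.

**Theorem 2.2.**

*(a) With suitable levels and probabilities, each reduction of the bound in Theorem 2.1 by the factor $e$ has expected cost at most*

$$C\big(c(0)+W/\sqrt\mu\big).$$

*(b) For every $c$ and every $L\ge4\sqrt\mu$, there are an instance of (1) on $\ell^2$ with $\|K\|\le L$ and $R=\frac\mu2\|\cdot\|^2$, and sketches satisfying (3), with the following property. Every linear-span method that spends a total cost $T$ has an output $x$ with*

$$\|x-x^*\|^2\ge\exp\big(-C(1+T\sqrt\mu/W)\big)\|x^*\|^2 .$$

The two rates match whenever $c(0)\le W/\sqrt\mu$, hence for all small $\mu$.

For example, let $\kappa=L/\sqrt\mu$ and $c(\eta)=(L/\eta)^a$ for $\eta\ge\sqrt\mu$, with fixed $a\ge0$. Then $W/\sqrt\mu$ has order $\kappa$ for $a<1$, order $\kappa\log^{3/2}\kappa$ for $a=1$, and order $\kappa^a$ for $a>1$. Performing $\kappa$ iterations at accuracy $\sqrt\mu$ costs $\kappa^{1+a}$.

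The next theorem concerns image sketches. For an orthogonal projection $P$, a *sketched product* is one evaluation of $KPv$ or $PK^*y$.

**Theorem 2.3.** *Let $R$ be $\mu$-strongly convex. Let $P$ be a random orthogonal projection on $\mathbb R^d$ with any distribution whose mean $H=\mathbb EP$ is known and has least eigenvalue $\lambda>0$. Let $\alpha\in[0,1]$ and $\ell_\alpha=\min\{(1-\alpha)^{-1},\log(e/\lambda)\}$. Then RouSk can be implemented with independent copies of $P$ so that each reduction of its error bound by the factor $e$ takes, in expectation, at most*

$$C\Big(\frac{\log(ed)}{\lambda}+\ell_\alpha^{3/2}\,\frac{\|KH^{-\alpha}\|}{\lambda^{1-\alpha}\sqrt\mu}\Big)$$

*sketched products. No other access to $K$ is used.*

Theorems 2.1 and 2.2 are proved in Section 3, and Theorem 2.3 in Section 4.2.

## 3. Randomized Algorithm for Inexact Saddle-Point Problems

### 3.1. Normalization

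On real Hilbert spaces, consider

$$\min_x\max_y\ \langle Ax,y\rangle+g(x)-f^*(y),$$

where $A$ is bounded and linear, and $g,f^*$ are proper, lower semicontinuous and strongly convex with constants $\mu_g,\mu_{f^*}$. As in [5, 20], put

$$z=(\mu_g^{1/2}x,\mu_{f^*}^{1/2}y),\qquad h(z)=g(x)+f^*(y),\qquad Bz=(\mu_g^{-1/2}A^*y,-\mu_{f^*}^{-1/2}Ax).$$

Then $h$ is 1-strongly convex and $B$ is skew-symmetric. The saddle point $z^*$ is the unique zero of $\partial h+B$. With $\mu=\mu_g\mu_{f^*}$, sketches of $A$ give

$$\mathbb E\|\tilde B_j(v)-Bv\|^2\le\mu^{-1}\eta_j^2\|v\|^2. \tag{6}$$

This also holds for $j=0$ with $\tilde B_0=0$. Algorithm 2.1 applies unchanged.

### 3.2. Convergence Analysis

**Theorem 3.1.** *Under (4) and (6),*

$$\mathbb E\|z^k-z^*\|^2\le11\,\theta^k\|z^{\rm in}-z^*\|^2,\qquad\theta=1-(14\Theta+2/p_r)^{-1}.$$

Theorem 2.1 is the special case $A=K$, $g=R$, $f=\frac12\|\cdot-b\|^2$, in which $y^*=Kx^*-b$. The proof uses one lemma for the iterates and one for the stored products.

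Fix an iteration, write $z=z^k$, and mark updated quantities by $+$. Let $\mathbb E_k$ denote expectation given the past. Level $j$ is called only if all earlier coins of this iteration said "continue". We may therefore generate $q_1,\dots,q_r$ as though all coins said so, draw $J$ independently, and discard the unused answers. This does not change the law of the algorithm.

The fresh and the stored errors are

$$\epsilon_j=q_j-g_{j+1}-B(z-w_{j+1}),\qquad \delta_j=g_j-g_{j+1}-B(w_j-w_{j+1}),$$

for $0\le j\le r$ and $1\le j\le r$, respectively. Define

$$\Delta=\sum_{j=0}^r\frac{\gamma_j}{p_j}\|w_j-z^*\|^2,\qquad \mathcal D=\sum_{j=0}^r\gamma_j\|z-w_j\|^2,$$

$$\Gamma=\sum_{j=1}^r\frac{\|\delta_j\|^2}{p_j^2},\qquad \mathcal S=\sum_{j=1}^r\frac{\|\delta_j\|^2}{p_j},\qquad \mathcal N=\sum_{j=1}^r\frac{\eta_{j-1}^2}{\mu p_j}\|z-w_j\|^2 .$$

The choice of weights gives $\mathcal N\le\Theta\mathcal D/12$ and $M:=\sum_{j=0}^r\gamma_j/p_j=27\Theta$. By step 1,

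$$s:=\sum_{j=0}^r\gamma_j(w_j-z)-g_1\in\partial h(z).$$

Put $G=\langle s+Bz,z-z^*\rangle$. Strong convexity and skew-symmetry give $G\ge\|z-z^*\|^2$.

**Lemma 3.2.** *We have $\mathbb E_k\zeta=Bz-g_1$ and*

$$\mathbb E_k\Delta^+=\Delta-2G-\mathcal D+\gamma_0^{-1}\mathbb E_k\|\zeta\|^2 .$$

*Proof.* Since $J$ is independent of the answers and $\Pr(J\ge j)=p_j$, the expectation of $\zeta$ telescopes to $q_r-q_0=Bz-g_1$. Steps 3 and 4 give

$$\mathbb E_k\Delta^+-\Delta=\sum_{j=0}^r\gamma_j\big(\|z-z^*\|^2-\|w_j-z^*\|^2\big)-2\langle Bz-g_1,z-z^*\rangle+\frac{\mathbb E_k\|\zeta\|^2}{\gamma_0}.$$

Expanding $w_j-z^*=(w_j-z)+(z-z^*)$ shows that the sum equals $-2\langle s+g_1,z-z^*\rangle-\mathcal D$. ∎

**Lemma 3.3.** *We have*

$$\mathbb E_k\|\zeta\|^2\le50\mathcal N+30\mathcal S,\qquad \mathbb E_k\Gamma^+\le\Gamma-\mathcal S+\tfrac23\mathcal N .$$

*Proof.* By (6), (4) and $\epsilon_r=0$,

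$$\sum_{j=1}^r\frac{\mathbb E_k\|\epsilon_{j-1}\|^2}{p_j}\le\mathcal N,\qquad \sum_{j=1}^r\frac{\mathbb E_k\|\epsilon_j\|^2}{p_j}\le\tfrac23\mathcal N. \tag{7}$$

Errors inherited from higher levels cancel in consecutive answers:

$$q_j-q_{j-1}=\epsilon_j-\epsilon_{j-1}-\delta_j .$$

Let $t_j=\|q_j-q_{j-1}\|/\sqrt{p_j}$. Averaging over $J$ and using (4) gives

$$\mathbb E_J\|\zeta\|^2\le\sum_{i,j}t_it_j\Big(\frac{p_{\max(i,j)}}{p_{\min(i,j)}}\Big)^{1/2}\le\sum_{i,j}t_it_j(2/3)^{|i-j|/2}\le10\sum_jt_j^2 .$$

The last step holds because the row sums of the symmetric kernel are at most $5+2\sqrt6<10$. By (7), $\sum_j\mathbb E_kt_j^2\le3(\frac53\mathcal N+\mathcal S)$. This proves the first bound.

Step 4 gives $\delta_j^+=0$ for $j<J$, $\delta_J^+=\epsilon_J$, and $\delta_j^+=\delta_j$ for $j>J$. Hence

$$\mathbb E_k\|\delta_j^+\|^2\le(1-p_j)\|\delta_j\|^2+p_j\mathbb E_k\|\epsilon_j\|^2 .$$

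Divide by $p_j^2$, sum over $j$ and apply (7). ∎

*Proof of Theorem 3.1.* Let $V=\Delta+4\Gamma/\Theta$. The two lemmas yield

$$\mathbb E_kV^+\le V-2G-\mathcal D+\frac{6\mathcal N-2\mathcal S}{\Theta}\le V-\Big(2G+\frac{\mathcal D}2+\frac{2\mathcal S}{\Theta}\Big). \tag{8}$$

The triangle inequality gives $\sqrt\Delta\le\sqrt{MG}+\sqrt{\mathcal D/p_r}$. By Cauchy–Schwarz and $\Gamma\le\mathcal S/p_r$,

$$\Delta\le\Big(\frac M2+\frac2{p_r}\Big)\Big(2G+\frac{\mathcal D}2\Big),\qquad \frac{4\Gamma}{\Theta}\le\frac2{p_r}\cdot\frac{2\mathcal S}{\Theta}.$$

Since $M/2\le14\Theta$, we obtain $\mathbb E_kV^+\le\theta V$. Initially $\Gamma=0$, so $V_0=M\|z^{\rm in}-z^*\|^2$.

Finally, (8) implies $\mathcal D\le2V$. Thus

$$\|z-z^*\|^2\le2\|w_0-z^*\|^2+2\|z-w_0\|^2\le6V/\gamma_0,$$

and $6M/\gamma_0\le11$. ∎

### 3.3. Optimal Probabilities

*Proof of Theorem 2.2(a).* Let $n$ be the number of terms in (5). If $n=0$, take $r=1$ and $\eta_0=L$, so that $\Theta<2$.

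Otherwise take $r=n+1$, and let $\eta_j=2^{-j}L$ and $c_j=c(\eta_j)$ for $0\le j\le n$. Set

$$\nu_j=\frac1{\sqrt\mu}\Big(\frac{W\eta_j^2}{c_j}\Big)^{1/3}\ \ (1\le j\le n),\qquad \nu_r=\frac12,\qquad p_j=\frac{\nu_j}{\nu_1}. \tag{9}$$

Since $W\ge c_j\eta_j$, we have $\nu_j\ge\eta_j/\sqrt\mu\ge1$ for $1\le j\le n$. Also $\nu_{j+1}/\nu_j\le2^{-2/3}<2/3$, so (4) holds. Substitution gives

$$\sum_{j=1}^n\frac{\eta_j^2}{\nu_j^2}=\mu,\qquad\sum_{j=1}^nc_j\nu_j=\frac W{\sqrt\mu}. \tag{10}$$

As $\eta_n<2\sqrt\mu$, it follows that $\Lambda^2=\nu_1^2(4\mu+4\eta_n^2)\le20\mu\nu_1^2$. Therefore $(1-\theta)^{-1}\le67\nu_1$. The expected cost of one iteration is $(W/\sqrt\mu+c(0)/2)/\nu_1$. ∎

In applications, one has accuracies $\hat\eta_1\ge\hat\eta_2\ge\cdots$ that reach or tend to zero, with costs $\hat c_1\le\hat c_2\le\cdots$. With $\hat\eta_0=L$,

$$W^{2/3}\le3\sum_{i\ge1}(\hat c_i\,\hat\eta_{i-1})^{2/3}. \tag{11}$$

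Indeed, the dyadic accuracies first attained by option $i$ are at most $\hat\eta_{i-1}$, and $\sum_{j\ge0}2^{-2j/3}<3$.

### 3.4. A Matching Lower Bound

We replace the chain in Nesterov's lower bound [19] by a tree whose edges become visible at different accuracies.

*Proof of Theorem 2.2(b).* Rescale so that $\mu=1$, and keep $n,\eta_j,c_j,\nu_j$ from (9).

**The instance.** For $1\le j\le n$, put

$$a_j=\frac{\eta_j}4,\qquad \omega_j=\frac1{4\nu_j}+\frac1{2L}\le\frac12,\qquad Z=1+\sum_ja_j^2\omega_j,$$

$$\beta_j=\Big(\frac{Z(1-\omega_j)}{\omega_j}\Big)^{1/2},\qquad \rho_j=\frac{a_j^2\omega_j(1-\omega_j)}Z,\qquad\rho=\sum_j\rho_j .$$

We have $\|a\|_2\le L/6$, and (10) gives $\|(a_j\omega_j)_j\|_2\le\frac1{16}+\frac1{12}<\frac16$. Hence $Z\le1+L/36\le L/3$, and so $\beta_j\le\sqrt{2LZ}\le5L/6$. Moreover,

$$Z(1-\rho)=1+\sum_ja_j^2\omega_j^2\in[1,2],\qquad Z\rho_j\ge\frac{\eta_j^2}{128\nu_j}. \tag{12}$$

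Index the data by the finite words $v$ over $\{1,\dots,n\}$, and the image by the nonempty words. Define

$$(Kx)_v=\sum_ja_jx_{vj}-\beta_{\operatorname{last}(v)}x_v,\qquad b=Ze_\varnothing,$$

where the last term is absent for the empty word $\varnothing$. The first part of $K$ has orthogonal rows of norm $\|a\|_2$, and the second is diagonal. Thus $\|K\|\le L$.

Let $\xi_\varnothing=1$, $\xi_{vj}=\sqrt{\rho_j}\,\xi_v$ and $x^*_{vj}=a_j\omega_j\xi_v$. Then $\|\xi\|^2=(1-\rho)^{-1}$. The identities

$$\beta_j\sqrt{\rho_j}=a_j(1-\omega_j),\qquad\beta_ja_j\omega_j=Z\sqrt{\rho_j}$$

give $K^*\xi=x^*$ and $b-Kx^*=\xi$. Hence $x^*$ solves (1). Also $\|\xi\|\le16\|x^*\|$, so the initial constant in Theorem 2.1 is comparable to $\|x^*\|^2$.

**The sketches.** At accuracy $\eta$, answer with the operator obtained by deleting all entries $a_j$ with $\eta_j<\eta$, and with its adjoint. The deleted part has norm at most $\eta$. Call number $t$ thus retains the types $j\le m_t$ for some $m_t$, and it costs at least $c_{m_t}$ if $m_t\ge1$.

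After $t$ calls, all available vectors are supported in the prefix-closed set

$$\mathcal T_t=\mathcal T_{t-1}\cup\{vj:v\in\mathcal T_{t-1},\ j\le m_t\},\qquad \mathcal T_0=\{\varnothing\}.$$

Let $\mathcal T_{-1}$ contain no words. Let $\tau_j(t)$ be the last call up to time $t$ that retains type $j$, or $0$ if there is none. Then $vj\in\mathcal T_t$ exactly when $v\in\mathcal T_{\tau_j(t)-1}$. Consequently, the positive nonincreasing sequence $u_t=(1-\rho)\sum_{v\notin\mathcal T_t}\xi_v^2$ satisfies $u_{-1}=1$ and, for $t\ge0$,

$$u_t=\sum_j\rho_ju_{\tau_j(t)-1},\qquad \sum_{v\notin\mathcal T_t}(x_v^*)^2=\sum_j\frac{a_j^2\omega_j^2}{1-\rho}\,u_{\tau_j(t)-1}\ge u_t\|x^*\|^2. \tag{13}$$

**Progress.** Put $F_t=-\log u_t$. Divide the first identity in (13) by $u_t$ and use $e^s\ge1+s$ to get

$$\sum_j\rho_j(F_t-F_{\tau_j(t)-1})\le1-\rho .$$

Suppose there are $N$ calls, of which $N_j$ retain type $j$. Multiply by $F_t-F_{t-1}\ge0$ and sum over $0\le t\le N$.

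For fixed $j$, these times split into $N_j+1$ runs on which $\tau_j$ is constant. A run from $\tau$ to $\tau'$ contributes

$$\sum_{t=\tau}^{\tau'}(F_t-F_{t-1})(F_t-F_{\tau-1})\ge\tfrac12(F_{\tau'}-F_{\tau-1})^2 .$$

The increments over all runs add up to $F_N$. By Cauchy–Schwarz, the total contribution is at least $F_N^2/(2(N_j+1))$. With (12), this yields

$$F_N\sum_j\frac{\sigma_j\nu_j}{N_j+1}\le512,\qquad\sigma_j:=\frac{\eta_j^2}{\nu_j^2}=\Big(\frac{c_j\eta_j}W\Big)^{2/3}. \tag{14}$$

**Cost.** Group the indices by the value of $\lfloor\log_2c_j\rfloor$, and let $I$ contain the first index of each group. The group starting at $i$ has total $\sigma$-weight at most $2^{2/3}(1-2^{-2/3})^{-1}\sigma_i\le5\sigma_i$. Since $\sum_j\sigma_j=1$, and since the costs indexed by $I$ lie in different dyadic intervals,

$$\sum_{i\in I}\sigma_i\ge\tfrac15,\qquad\sum_{i\in I,\ i\le m}c_i\le3c_m\quad(1\le m\le n).$$

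Now use Cauchy–Schwarz, $\sigma_i/\nu_i=c_i/W$ and $c_n\le W$:

$$\Big(\sum_{i\in I}\frac{\sigma_i\nu_i}{N_i+1}\Big)^{-1}\le\frac{25}W\sum_{i\in I}c_i(N_i+1)\le75\Big(1+\frac TW\Big).$$

Thus $F_N\le C(1+T/W)$ by (14), and (13) finishes the proof. ∎

The bound holds for every realization. By Jensen's inequality it also relates expected error to expected cost. The sketches in this proof are linear and matched, so the wider class allowed by (3) does not change the order of the optimal cost.

## 4. Results for Image Sketches

### 4.1. Unbiased Finite Families

Take the operators $K_i$ of [20], and use the mean cost of one sampled forward and adjoint pair as the unit. The average of $2^i$ independent samples has accuracy $2^{-i/2}\bar K$ and cost $2^i$. An exact product costs at most $1/\pi$.

Use averages while $2^i\le1/\pi$, and exact products thereafter. With $L=\bar K$, (11) gives $W\le C\bar K/\sqrt\pi$. Theorem 2.2 therefore contains (2). By the arithmetic–geometric mean inequality, it also contains the bound of [20], up to a constant.

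### 4.2. Arbitrary Random Subspaces

We construct sketches in the sense of (3) from independent copies $P_i$ of $P$. The forward routine combines sketch-and-project steps [8] with iterate averaging [21]. The adjoint routine is the memory update of SEGA [12] with a time-dependent preconditioner. Write $L_\alpha=\|KH^{-\alpha}\|$.

**Lemma 4.1.** *For every integer $t\ge1$, accuracy $3L_\alpha t^{-\alpha}e^{-\lambda t/2}$ is attainable with $4t$ sketched products. Accuracy zero is attainable with $C\log(ed)/\lambda$ sketched products in expectation.*

*Proof.* **Forward product.** Set

$$v_0=x,\qquad v_{i+1}=(I-P_i)v_i,\qquad \bar v=\frac1t\sum_{i=t}^{2t-1}v_i .$$

Return $K(x-\bar v)$, which is a linear combination of at most $2t$ products $KP_iv_i$. Since

$$\mathbb E\|v_{i+1}\|^2=\mathbb E\|v_i\|^2-\mathbb E\|P_iv_i\|^2\le(1-\lambda)\mathbb E\|v_i\|^2,$$

we have $\|\bar v\|_{L^2}\le\|v_t\|_{L^2}\le e^{-\lambda t/2}\|x\|$. Furthermore,

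$$tH\bar v=v_t-v_{2t}-\sum_{i=t}^{2t-1}(P_i-H)v_i .$$

The summands are martingale differences. Their sum has second moment at most $\sum_{i\ge t}\mathbb E\|P_iv_i\|^2\le\mathbb E\|v_t\|^2$. Hence $\|H\bar v\|_{L^2}\le3\|v_t\|_{L^2}/t$. The accuracy now follows from Hölder's inequality and

$$\|K\bar v\|\le L_\alpha\|H^\alpha\bar v\|\le L_\alpha\|H\bar v\|^\alpha\|\bar v\|^{1-\alpha}.$$

**Adjoint product.** Let $\tau_i=1+i/2$. By spectral calculus, define $Q_i=\min(1,\tau_iH)^{2\alpha}$ for $0\le i\le t$, and put $Q_i=I$ for $i>t$. Starting from $\phi_0=0$, compute

$$\phi_i=\phi_{i-1}+Q_iP_i(K^*y-\phi_{i-1}),\qquad1\le i\le2t .$$

Let $e_i=K^*y-\phi_i$. Expanding the square and using $Q_i\preceq I$ gives

$$\mathbb E\langle e_i,Q_i^{-1}e_i\rangle\le\mathbb E\langle e_{i-1},(Q_i^{-1}-H)e_{i-1}\rangle .$$

For $1\le i\le t$ we claim that

$$Q_i^{-1}-H\preceq(\tau_{i-1}/\tau_i)^{2\alpha}Q_{i-1}^{-1}.$$

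Consider an eigenspace of $H$ with eigenvalue $u$. If $\tau_iu\le1$, the right side equals $Q_i^{-1}$ there. Otherwise the left side is

$$1-u\le1-1/\tau_i\le(\tau_{i-1}/\tau_i)^2\le(\tau_{i-1}/\tau_i)^{2\alpha},$$

and $Q_{i-1}^{-1}\succeq I$. This proves the claim.

Since $Q_0=H^{2\alpha}$, iteration gives $\mathbb E\|e_t\|^2\le\tau_t^{-2\alpha}L_\alpha^2\|y\|^2$. Each of the remaining $t$ steps contributes a factor $1-\lambda$, so $\phi_{2t}$ has the stated accuracy.

**Exact products.** Draw projections until $\Sigma=\sum_iP_i$ is invertible. Then

$$Kx=\sum_iKP_i\Sigma^{-1}x,\qquad K^*y=\Sigma^{-1}\sum_iP_iK^*y .$$

If $\Sigma$ is singular after $t$ draws, then $\prod_i(I-P_i)$ fixes a unit vector. The expected squared Frobenius norm of this product is at most $d(1-\lambda)^t$. The probability of singularity is therefore at most $\min\{1,d(1-\lambda)^t\}$. Summing over $t$ completes the proof. ∎

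*Proof of Theorem 2.3.* Use Lemma 4.1 with $t=2^i$, and take $L=3L_\alpha$. By (11),

$$W^{2/3}\le C(L_\alpha\lambda^{\alpha-1})^{2/3}\sum_{i\ge1}(\lambda2^i)^{2(1-\alpha)/3}e^{-\lambda2^i/6}.$$

The terms with $\lambda2^i>1$ have a bounded sum. The other terms are at most one, there are at most $\log_2(1/\lambda)$ of them, and for $\alpha<1$ their sum is at most $C/(1-\alpha)$. Thus $W\le C\ell_\alpha^{3/2}L_\alpha\lambda^{\alpha-1}$, and Theorem 2.2(a) applies. ∎

To compare with (2), let $S$ be a symmetric sketch with $\mathbb ES=I$, and let $P$ project onto its range. Then

$$0\preceq\mathbb E\,(S-PH^{-1})^*(S-PH^{-1})=\mathbb ES^2-H^{-1},$$

so $\|KH^{-1/2}\|\le\bar K$. If the family contains an invertible sketch, as the multiresolution family of [20] does, then $\lambda\ge\pi$. Hence $\alpha=\frac12$ already gives the leading term of (2).

The choice $\alpha=1$ can be much better. If $K=H$ and $\|H\|$ has order one, the leading term is $\log^{3/2}(e/\lambda)/\sqrt\mu$, whereas (2) has order at least $1/\sqrt{\lambda\mu}$.

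### 4.3. Computed Tomography

Consider images on $[0,1]^2$ with $\sqrt d\times\sqrt d$ pixels and the $L^2$ norm, where $\sqrt d$ is a power of two. Let $K$ be the parallel-beam transform for $n_\theta$ equispaced directions, averaged over detector bins. The squared data norm is the mean of the squared $L^2$ norms of the views, so $\|K\|\le C$. Let $P_\ell$ be block averaging on an $\ell\times\ell$ grid. The following is a sampled form of the classical smoothing estimate for the Radon transform [17].

**Lemma 4.2.** $\|K(I-P_\ell)\|^2\le C(1/\ell+1/n_\theta)$.

*Proof.* Let $w=(I-P_\ell)x$, extended by zero. Fix $\chi\in C_c^\infty$ equal to one on the square. From $w=\chi w$ and Cauchy–Schwarz we get $|\hat w|^2\le C|\hat w|^2*|\hat\chi|$. Bin averaging is a contraction. With detector directions $\omega_i$, the Fourier slice theorem therefore gives

$$\|Kw\|^2\le C\int|\hat w(\xi)|^2\,\frac1{n_\theta}\sum_i\big(1+\operatorname{dist}(\xi,\mathbb R\omega_i)\big)^{-2}\,d\xi .$$

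The sum over $i$ is at most $n_\theta$. By equal spacing, it is also at most

$$2\sum_{k\ge0}(1+2k|\xi|/n_\theta)^{-2}\le2+n_\theta/|\xi| .$$

Hence $\|Kw\|^2\le C(\|w\|^2/n_\theta+\|w\|_{H^{-1/2}}^2)$. Since $w$ has mean zero on each coarse cell, Poincaré's inequality and duality give $\|w\|_{H^{-1}}\le C\|w\|/\ell$. Conclude using $\|w\|_{H^{-1/2}}^2\le\|w\|\|w\|_{H^{-1}}$ and $\|w\|\le\|x\|$. ∎

As in [20], we charge $\ell/\sqrt d$ full projections for a projection on an $\ell\times\ell$ grid.

**Corollary 4.3.** *Let $R$ be $\mu$-strongly convex and $n_*=\min\{n_\theta,\sqrt d\}\ge2$. RouSk reduces its error bound by the factor $e$ in $O(\sqrt{n_*}+1/\sqrt\mu)$ iterations, at an expected cost of*

$$O\big(1+1/\sqrt{n_*\mu}\big)$$

*full projections. This remains true for arbitrary coarse projectors and backprojectors within operator error $O(\ell^{-1/2})$ of $KP_\ell$ and $P_\ell K^*$.*

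*Proof.* Let $r$ be the least integer with $4^r\ge n_*$. Level $j<r$ uses $\ell=4^j$, so $\eta_j\le C2^{-j}$. Take

$$p_j=2^{1-j}(4/3)^{\min\{j-1,\,r-j\}}.$$

Then (4) holds, $\Lambda\le C$ and $p_r=2^{1-r}$. The expected cost of an iteration has order

$$p_r+\sum_{j<r}\frac{p_j4^j}{\sqrt d}\le p_r+\frac{2^{r+1}}{\sqrt d}\sum_{j<r}(2/3)^{r-j}\le\frac C{\sqrt{n_*}} .$$

Apply Theorem 2.1. ∎

For $\mu\le1/n_*$, this improves the projection bound of PDHG by a factor of order $\sqrt{n_*}$, with the same order of proximal steps.

## 5. Variant: Restarts for Non-strongly Convex Regularization

Now let $R$ be merely convex, for example total variation with a nonnegativity constraint, and assume that (1) has a solution. The residual $y^*=Kx^*-b$ is the same for all solutions. Put

$$\mathcal E(x,y)=\Psi(x)-\min\Psi+\|y-y^*\|^2 .$$

We treat $\mu>0$ as a parameter. A *run* consists of $\lceil324\Theta\rceil$ iterations of Algorithm 2.1 and returns the average $(\bar x,\bar y)$ of its iterates. Its initialization takes one exact call. The outer schemes below follow the restart and regularization arguments of [3, 18].

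**Theorem 5.1.** *For every solution $x^*$, a run satisfies*

$$\mathbb E\,\mathcal E(\bar x,\bar y)\le\tfrac14\big(\mu\|x^{\rm in}-x^*\|^2+\|y^{\rm in}-y^*\|^2\big). \tag{15}$$

*(a) If $\Psi(x)-\min\Psi\ge\frac\mu2\operatorname{dist}(x,\arg\min\Psi)^2$ for all $x$, then restarting from $(\bar x,\bar y)$ halves $\mathbb E\,\mathcal E$ in every run. With the choices of Section 3.3, a run has expected cost at most $C(c(0)+W/\sqrt\mu)$.*

*(b) Without a growth condition, let run $k\ge1$ use $\mu_k=2^{-k}\Lambda^2$ and start from $(0,\bar y_{k-1})$, where $\bar y_0=0$. If the first $k$ runs contain $N$ iterations in total, then*

$$\mathbb E\,\Psi(\bar x_k)-\min\Psi\le C\,\frac{\Lambda^2\|x^*\|^2+\|y^*\|^2}{N^2}.$$

*Proof.* Inequality (8) does not use strong convexity. Let $m\ge12M$ be the length of the run, and let $\varrho=\|z^{\rm in}-z^*\|$. Summing (8) gives

$$\mathbb EV_m+\sum_{k<m}\mathbb E\Big(2G_k+\frac{\mathcal D_k}2+\frac{2\mathcal S_k}\Theta\Big)\le M\varrho^2. \tag{16}$$

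The function $D(x)=R(x)-R(x^*)+\langle K^*y^*,x-x^*\rangle$ is convex and nonnegative. The subgradient inequality gives $G_k\ge D(x^k)+\|y^k-y^*\|^2$. Since $\Psi(x)-\min\Psi=D(x)+\frac12\|Kx-b-y^*\|^2$, Jensen's inequality yields

$$\mathcal E(\bar x,\bar y)\le\frac2m\sum_{k<m}G_k+\|K\bar x-b-\bar y\|^2. \tag{17}$$

To bound the last term, set $U=\sum_{j=0}^r(\gamma_j/p_j)(w_j-z^*)$. Then $\|U\|^2\le MV$ and

$$U^+-U=\sum_{j=0}^J\frac{\gamma_j}{p_j}(z-w_j)-\zeta .$$

By Lemma 3.2, this increment has conditional mean $-(s+Bz)$. By Cauchy–Schwarz and Lemma 3.3, its conditional second moment is at most

$$2M\mathcal D+100\mathcal N+60\mathcal S\le5M\big(\mathcal D/2+2\mathcal S/\Theta\big).$$

By (16), the martingale part of $U_m-U_0$ has $L^2$ norm at most $\sqrt5M\varrho$, and $\|U_m-U_0\|_{L^2}\le2M\varrho$. Therefore

$$\mathbb E\Big\|\frac1m\sum_{k<m}(s^k+Bz^k)\Big\|^2\le\frac{18M^2\varrho^2}{m^2}.$$

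The dual component of this average is $\bar y+b-K\bar x$. Combining (16) and (17) gives

$$\mathbb E\,\mathcal E(\bar x,\bar y)\le(M/m+18M^2/m^2)\varrho^2\le\varrho^2/4,$$

which is (15).

For (a), choose the solution $x^*$ nearest to $x^{\rm in}$. The cost follows as in Section 3.3.

For (b), induction on (15) gives $\mathbb E\,\mathcal E(\bar x_k,\bar y_k)\le\frac12\mu_k\|x^*\|^2+4^{-k}\|y^*\|^2$. The claim follows because $N\le C2^{k/2}$. ∎

## 6. Discussion

The cost formula (5) depends on a sketch only through its error and its price. Coarse grids, random subspaces, subsampling and rounding can therefore be compared and combined within one theorem. Several limitations remain.

- The lower bound concerns linear-span methods and uses an infinite-dimensional instance. It establishes the term $W/\sqrt\mu$, but not the additive term $c(0)$.
- We do not know whether the logarithms in Theorem 2.3 are necessary.
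- The costs count operations involving $K$. They exclude proximal steps and, in Theorem 2.3, the application of $Q_i$ and $\Sigma^{-1}$.
- Upper bounds on the sketch errors must be known. The constants are not optimized, and we report no numerical experiments.

## 7. Conclusion

Accelerated linear convergence of sketched reconstruction does not require unbiased, linear or matched sketches. Error bounds and occasional exact products suffice. For weak regularization, the optimal cost among linear-span methods is $W/\sqrt\mu$ per constant reduction of the error, up to a universal factor. The same analysis covers arbitrary random image subspaces and general convex regularizers, and it quantifies the benefit of multiple resolutions in CT.
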